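# A Short Convergence Proof for the Total Variation EM Algorithm with Line Search

Claude

*Autonomous unpublished manuscript*

**Keywords:** Positron Emission Tomography, Total Variation, EM Algorithm, Global Convergence

**AMS classifications:** 62, 65, 90

## Abstract

We give a short proof of the convergence theorem of Jonsson, Huang and Chan for their total variation (TV) regularized EM algorithm in positron emission tomography (PET). The theorem says that, with an exact line search and any positive regularization and smoothing parameters, the iterates converge from every positive initial image to the unique minimizer. The idea is to fix a limit point and consider only the iterates that are, entry by entry, at least half of it. One passage to the limit shows that these iterates converge and that they include all late iterates. The proof uses only first derivatives. It needs no step size estimate, no count of stationary points and no theorem on the set of limit points.

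## 1 Introduction

In positron emission tomography (PET) a non-negative image is recovered from Poisson distributed counts, often by the EM algorithm [16, 10]. Jonsson, Huang and Chan [8] regularized the problem with a smoothed form of the total variation (TV) [14] and treated the new term semi-implicitly in the EM step. Their main theorem [8, Theorem 5.4] states that this scheme, combined with an exact line search, converges from any positive image to the unique minimizer, however strong the regularization. The purpose of this paper is to prove that theorem more simply.

The difficulty lies on the boundary of the non-negative orthant. The step in each pixel is scaled by the intensity in that pixel. Descent arguments therefore show only that a limit point $\lambda$ is *stationary* for the objective $L$, meaning that $\lambda_b\,\partial_bL(\lambda)=0$ for all $b$. Each face of the orthant may contain such a point, and only one of these points is the minimizer.

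The proof in [8], the only one we know for this algorithm, adapts Lange's analysis [9] of the one-step-late method [6]. It first establishes that the minimizer exists and that the stationary points are finite in number. It then bounds the step size from below by a Taylor expansion, proves by another argument that the steps tend to zero, and applies a theorem of Ostrowski [13] on limit points. Finally it identifies the limit. The same route through finiteness and limit sets is taken for related algorithms in [5, 11]. For EM without regularization there are proofs based on the Kullback–Leibler distance [4, 7], but they rely on the exact form of the EM update. Recent results on boundary convergence of entropic mirror descent for non-convex objectives [2, 15] concern a different iteration and use Łojasiewicz-type inequalities.

We proceed as follows. Fix a limit point $\lambda^*$ and consider the region $\lambda\ge\lambda^*/2$. A stationary point in this region can vanish only where $\lambda^*$ does. By strict convexity, it equals $\lambda^*$ if it has the same objective value. The region is also a neighborhood of $\lambda^*$ in the orthant, so late iterates that enter it cannot leave. Convergence of the whole sequence then follows from a single subsequence argument.

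The other ingredients are known. Passing to the limit in an exact line search is standard [17]. Trapping iterates by induction is familiar from the capture theorem in [1] and from [12], where the point in question is assumed to be isolated. Our closing sign argument is a shortened form of the one in [8, 9, 10]. Positivity of the iterates comes from the classical discrete minimum principle; see [3]. Each of these steps is proved in full below.

Section 2 describes the data, and Section 3 the objective function and the update. Section 4 contains the entire proof. Appendix A, which the proof does not use, shows that the same region gives an $O(1/k)$ bound on the error in the objective.

**Notation:** As in [8], $u.*v$ and $u./v$ are the entrywise product and quotient, and $e=(1,\dots,1)^\top$. Inequalities between vectors hold entrywise. We write $u\cdot v$ and $\|u\|$ for the Euclidean inner product and norm.

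## 2 Mathematical Formulation of PET

A square is divided into a uniform grid of $B$ boxes with intensities $\lambda_b\ge0$. Tube $t$ records $n_t\ge0$ counts. The detection probabilities satisfy $P_{tb}\ge0$ and $\sum_tP_{tb}=1$. Up to a constant, the negative log-likelihood is

$$\sum_b\lambda_b-\sum_tn_t\log(P\lambda)_t .$$

Two conventions are implicit in [8]. First, a tube with $n_t>0$ has a non-zero row in $P$, since otherwise this function is nowhere finite. Second, $n\neq0$. (If $n=0$, the first step of the algorithm lands on the minimizer $\lambda=0$.) Tubes with $n_t=0$ contribute to none of the formulas below, and we delete their rows. At least one row remains, and

$$n>0,\qquad Pe>0,\qquad 0\le P_{tb}\le1 .$$

No assumption is made on the rank of $P$.

## 3 The Total Variation Based EM Algorithm

The box centers form a square mesh on a domain $\Omega$. Cut each mesh cell into two right triangles, and let $\varphi_b$ be the continuous piecewise linear function equal to 1 at center $b$ and 0 at the other centers. Put $\Lambda=\sum_b\lambda_b\varphi_b$. For $\alpha,\beta>0$ the objective is

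$$L(\lambda)=\alpha\int_\Omega\sqrt{|\nabla\Lambda|^2+\beta}\,d\Omega+\sum_b\lambda_b-\sum_tn_t\log(P\lambda)_t. \tag{1}$$

With $-\log0=+\infty$, this is a continuous map from the orthant $\lambda\ge0$ to $(-\infty,+\infty]$. It is finite exactly on

$$\mathcal S=\{\lambda\ge0;\ P\lambda>0\},$$

a convex set containing all positive vectors. Formula (1) is smooth on the open set $P\lambda>0$, with gradient

$$\nabla L(\lambda)=C(\lambda)\lambda+e-P^\top(n./P\lambda),\qquad 
C_{ij}(\lambda)=\alpha\int_\Omega\frac{\nabla\varphi_i\cdot\nabla\varphi_j}{\sqrt{|\nabla\Lambda|^2+\beta}}\,d\Omega. \tag{2}$$

The matrix $C(\lambda)$ is symmetric, positive semidefinite and continuous in $\lambda$. Consider a triangle with legs of length $h$, right angle at center $i$ and other vertices $j,l$. There the interpolant of a vector $v$ has squared gradient $((v_i-v_j)^2+(v_i-v_l)^2)/h^2$. Hence $v\cdot C(\lambda)v$ is a sum of terms $w_{ij}(v_i-v_j)^2$ with $w_{ij}=w_{ij}(\lambda)>0$, one for each pair of horizontal or vertical neighbors. If $\eta_i$ denotes the set of such neighbors of $i$, then

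$$(C(\lambda)v)_i=\sum_{j\in\eta_i}w_{ij}(v_i-v_j). \tag{3}$$

From an image $\lambda^{(k)}>0$, the method of [8] computes

$$\lambda^{(k+\frac12)}=\big(C(\lambda^{(k)})+\mathrm{diag}(1./\lambda^{(k)})\big)^{-1}P^\top(n./P\lambda^{(k)}). \tag{4}$$

The inverse exists because the matrix is positive definite. The method then minimizes $L$ on the segment from $\lambda^{(k)}$ to $\lambda^{(k+\frac12)}$.

## Conclusions

The convergence theorem holds in full without most of the machinery of its original proof:

- Finiteness of the set of stationary points (in Theorem 5.1 of [8]), the separate proof that the steps vanish (Lemma 5.2) and Ostrowski's theorem (Theorem A.1) are replaced by one limit argument in the region $\lambda\ge\lambda^*/2$.
- The lower bound on the step size (Theorem 5.3) and all Hessian computations are not needed.
- The cited result on inverses of irreducible matrices (Lemma 5.1) is replaced by a look at the smallest entry of a vector.
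- Existence and uniqueness of the minimizer come out of the last line of the proof.

Like the theorem in [8], our result concerns the algorithm with line search. We make no claim about the variant $\lambda^{(k+1)}=\lambda^{(k+\frac12)}$ used in the simulations there.

## 4 Proof of Convergence

Two properties of $L$ are needed.

**Theorem 4.1** *Let $\alpha,\beta>0$. For each real $c$, the set $\{\lambda\ge0;\ L(\lambda)\le c\}$ is a compact subset of $\mathcal S$. Moreover $L$ is strictly convex in $\mathcal S$, so that*

$$L(\lambda)>L(\mu)+\nabla L(\mu)\cdot(\lambda-\mu),\qquad\lambda,\mu\in\mathcal S,\ \lambda\ne\mu. \tag{5}$$

*Proof.* The set is closed by continuity. With $s=\sum_b\lambda_b$ we have $(P\lambda)_t\le s$, so $L(\lambda)\ge s-(\sum_tn_t)\log s$. Hence the set is also bounded.

All three terms in (1) are convex. If $\lambda-\mu$ is not a multiple of $e$, the two interpolants have different gradients on some triangle. The first term is then strictly convex on the segment from $\mu$ to $\lambda$, because $\xi\mapsto\sqrt{|\xi|^2+\beta}$ is strictly convex. If $\lambda-\mu$ is a non-zero multiple of $e$, then $P\lambda\neq P\mu$ and the last term is strictly convex on that segment. ∎

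The iteration to be analyzed is the following.

**Algorithm**

(i) Choose $\alpha,\beta>0$ and $\lambda^{(0)}>0$.

(ii) Compute $\lambda^{(k+\frac12)}$ from (4) and put $d^{(k)}=\lambda^{(k+\frac12)}-\lambda^{(k)}$.

(iii) Let $\lambda^{(k+1)}$ minimize $L$ over the points $\lambda^{(k)}+\theta d^{(k)}$, $0\le\theta\le1$. Return to (ii).

In [8], step (iii) also requires that $L\le L(\lambda^{(k)})$ between $\lambda^{(k)}$ and $\lambda^{(k+1)}$. By convexity the minimizer on the segment satisfies this condition, so the two algorithms are the same.

**Theorem 4.2** *If $\lambda^{(k)}>0$, then $\lambda^{(k+\frac12)}>0$. Hence all iterates are well defined and positive.*

*Proof.* Put $y=\lambda^{(k+\frac12)}$ and $u=P^\top(n./P\lambda^{(k)})$, so that $u\ge0$ and $u\ne0$. Suppose that $m=\min_iy_i\le0$. At any $i$ with $y_i=m$, equations (3) and (4) give

$$0\le u_i=\frac{m}{\lambda_i^{(k)}}+\sum_{j\in\eta_i}w_{ij}(m-y_j).$$

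No term on the right is positive, so all of them vanish. Thus $u_i=0$, and $y_j=m$ at every neighbor $j$ of $i$. Since the grid is connected, we get $u=0$, a contradiction. ∎

We now come to the main theorem.

**Theorem 4.3** *Let $P$ and $n$ be as in Section 2, and let $\alpha,\beta>0$ and $\lambda^{(0)}>0$. Then $L$ has a unique minimizer over $\lambda\ge0$, it lies in $\mathcal S$, and the iterates of the Algorithm converge to it.*

In particular the limit is the unique minimizer over the set $\{\lambda\ge0;\ P\lambda\ne0\}$ used in [8].

*Proof.* By (iii) the values $L(\lambda^{(k)})$ do not increase. By Theorem 4.1 the iterates therefore stay in a compact subset of $\mathcal S$, and $L$ takes the value $\ell=\inf_kL(\lambda^{(k)})$ at each of their limit points. Let $M$ bound all entries of all iterates.

By (2) and (4), $C(\lambda^{(k)})d^{(k)}+d^{(k)}./\lambda^{(k)}=-\nabla L(\lambda^{(k)})$. Multiplying this identity entrywise by $\lambda^{(k)}$ gives

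$$d^{(k)}=-\lambda^{(k)}.*\big(\nabla L(\lambda^{(k)})+C(\lambda^{(k)})d^{(k)}\big). \tag{6}$$

Taking instead its inner product with $d^{(k)}$, and using that $C$ is semidefinite, gives

$$\|d^{(k)}\|^2\le-M\,\nabla L(\lambda^{(k)})\cdot d^{(k)}. \tag{7}$$

In particular $\|d^{(k)}\|\le M\|\nabla L(\lambda^{(k)})\|$, so the $d^{(k)}$ are bounded.

Fix a limit point $\lambda^*$ of the iterates and put

$$J=\{k;\ \lambda^{(k)}\ge\lambda^*/2\}.$$

Every non-negative vector close enough to $\lambda^*$ is at least $\lambda^*/2$, so $J$ is infinite.

*Convergence along $J$.* Let $(\mu,d)$ be any limit point of the bounded sequence $(\lambda^{(k)},d^{(k)})$, $k\in J$. For $\theta\in[0,1]$, step (iii) gives $L(\lambda^{(k)}+\theta d^{(k)})\ge L(\lambda^{(k+1)})\ge\ell$. In the limit $L(\mu+\theta d)\ge\ell=L(\mu)$, and so $\nabla L(\mu)\cdot d\ge0$. The limit of (7) now forces $d=0$, and the limit of (6) becomes

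$$\mu.*\nabla L(\mu)=0. \tag{8}$$

Wherever $\partial_bL(\mu)\ne0$ we thus have $\mu_b=0$, and then also $\lambda_b^*=0$, because $0\le\lambda^*\le2\mu$. Hence $\nabla L(\mu)\cdot(\lambda^*-\mu)=0$. Since $L(\lambda^*)=L(\mu)$, inequality (5) gives $\mu=\lambda^*$. Therefore $\lambda^{(k)}\to\lambda^*$ and $d^{(k)}\to0$ along $J$.

*Convergence of the whole sequence.* As $\|\lambda^{(k+1)}-\lambda^{(k)}\|\le\|d^{(k)}\|$, we also have $\lambda^{(k+1)}\to\lambda^*$ along $k\in J$. So $k+1\in J$ for every sufficiently large $k\in J$. By induction $J$ contains all large integers. Thus $\lambda^{(k)}\to\lambda^*$ and $d^{(k)}\to0$ as $k\to\infty$.

*The limit is the minimizer.* By (8), $\lambda^*.*\nabla L(\lambda^*)=0$. Suppose that $\partial_bL(\lambda^*)<0$ for some $b$. Then $\lambda_b^*=0$, while (6) gives $d_b^{(k)}>0$ for all large $k$. The positive numbers $\lambda_b^{(k)}$ would be eventually non-decreasing and tend to zero, which is impossible. Hence $\nabla L(\lambda^*)\ge0$. For every other $\lambda\in\mathcal S$, inequality (5) now yields

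$$L(\lambda)>L(\lambda^*)+\nabla L(\lambda^*)\cdot\lambda\ge L(\lambda^*),$$

and $L=+\infty$ on the rest of the orthant. ∎

## A A Result on the Rate of Convergence

The inequality $\lambda^{(k)}\ge\lambda^*/2$ also has a quantitative consequence.

**Theorem A.1** *Under the assumptions of Theorem 4.3, the error $\Delta_k=L(\lambda^{(k)})-L(\lambda^*)$ is $O(1/k)$. The constant may depend on the problem data and on $\lambda^{(0)}$.*

*Proof.* For large $k$ we have $0\le\lambda^*\le2\lambda^{(k)}$, that is, $|\lambda_b^{(k)}-\lambda_b^*|\le\lambda_b^{(k)}$ for all $b$. By (5) and (6), there is a constant $c_1>0$ with

$$\Delta_k\le\nabla L(\lambda^{(k)})\cdot(\lambda^{(k)}-\lambda^*)\le\sum_b\lambda_b^{(k)}|\partial_bL(\lambda^{(k)})|\le c_1\|d^{(k)}\|.$$

Choose a ball about $\lambda^*$ on which the Hessian of $L$ has norm at most $H$, where $H\ge1/M$. For large $k$ the segment in (iii) lies in this ball. Comparing with $\theta=1/(MH)$ and using (7), we obtain a constant $c_2>0$ such that

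$$\Delta_{k+1}\le\Delta_k-\frac{\|d^{(k)}\|^2}{2M^2H}\le\Delta_k-c_2\Delta_k^2 .$$

So either $\Delta_k$ is eventually zero, or $1/\Delta_{k+1}\ge1/\Delta_k+c_2$ for all large $k$. In both cases $\Delta_k=O(1/k)$. ∎
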